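# Smallest characterization sets and the complexity of the nucleolus of spanning tree games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a tree $T$ and consider all minimum cost spanning tree games in which $T$ is optimal. When the supplier has one neighbor in $T$, we prove that the family of Granot and Huberman is the unique smallest characterization set common to these games. Its size, however, does not govern the complexity of the nucleolus. If some optimal tree has $\ell$ leaves, then the nucleolus of an $n$-player game can be computed with $O(3^\ell n^5)$ operations, even if that tree is not known. Under the nonuniform exponential time hypothesis, a class of trees admits a polynomial algorithm exactly when every branch at the supplier has $O(\log n)$ leaves.

**Key words:** Nucleolus, characterization set, minimum cost spanning tree games, fixed-parameter algorithms

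## 1. Introduction

The nucleolus of an $n$-player game is defined through all $2^n$ coalitions, yet in many classes of games most of them can be ignored. Granot, Granot and Zhu [1998] called a family that suffices a *characterization set*, or *c-set*. They showed that an efficiently constructible c-set of polynomial size yields a strongly polynomial algorithm. One of their examples is the class of minimum cost spanning tree (MCST) games. For this class, Granot and Huberman [1984] had proved that the complements of the connected sets of players in an optimal tree $T$ form a c-set, which we denote by $\mathscr L(T)$. Kuipers, Solymosi and Aarts [2000] computed the nucleolus from it in $O(n^3|\mathscr L(T)|)$ time, and Faigle, Kern and Kuipers [1998] proved that the general problem is NP-hard.

The family $\mathscr L(T)$ depends only on the shape of $T$. We ask whether it is the smallest c-set with this property, and whether its size tells us which shapes are computationally easy. The answers are yes and no, respectively. Let $\lambda(T)$ be the largest number of leaves in one branch of $T$ at the supplier.

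1. If $T$ has one branch, a family is a c-set for all games with optimal tree $T$ if and only if it contains $\mathscr L(T)$.
2. Given an optimal tree $T$, the nucleolus can be computed with $O(3^{\lambda(T)}n^5)$ operations. The exponent can also be taken to be the least number of leaves of any optimal tree, although that number is NP-hard to compute.
3. Under the nonuniform exponential time hypothesis, *every* tree $T$ requires circuits of size $2^{\Omega(\lambda(T))}$.

The best earlier bound known to us in terms of the shape of $T$ is that of Kuipers et al., in which $|\mathscr L(T)|$ can be of order $(n/\lambda)^{\lambda}$. Our algorithm removes $n$ from the base of this exponential. In particular, it is strongly polynomial on classes whose smallest common c-set has $n^{\Theta(\log n)}$ members.

Minimality has to be understood for a class of games, since each single game has a c-set of at most $2(n-1)$ proper coalitions, depending on its costs (Reijnierse and Potters [1998]). General methods that derive the nucleolus from minimum excess computations are due to Faigle, Kern and Kuipers [2001], who applied theirs to MCST games, and to Könemann and Toth [2020]. Dvořák, Kakatelis and Knop [2026] studied core membership in MCST games under restrictions on the network or on the allocation. Here the network is complete, and only the shape of an optimal tree is restricted.

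Section 2 collects the tools. Section 3 determines the smallest c-set, Section 4 contains the algorithm, and Section 5 contains the lower bound. Examples are given in Section 6.

## 2. Spanning tree games and their subtrees

Let $N$ be a set of $n\ge2$ players, let $0$ be the supplier, and let $V=N\cup\{0\}$. The edges of the complete graph on $V$ have costs $c_{ij}\ge0$. In the MCST game $\Gamma=(N;c)$, the cost $c(S)$ is that of a cheapest tree on $S\cup\{0\}$. A coalition is *proper* if it differs from $\emptyset$ and $N$.

A *preimputation* is a vector $x$ with $x(N)=c(N)$. It is an *imputation* if also $x_i\le c(\{i\})$ for all $i$. The *excess* of $S$ is $e(S,x)=c(S)-x(S)$. The nucleolus $\nu$ lexicographically maximizes the nondecreasingly ordered vector of excesses over the imputations. The core of $\Gamma$ is nonempty (Bird [1976]), so $\nu$ lies in the core and is also the maximizer over all preimputations.

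**Definition 2.1.** *A family $\mathscr T$ of coalitions is a **c-set** for $\Gamma$ if $\nu$ remains the unique maximizer when only the excesses of members of $\mathscr T$ are considered.*

The coalition $N$ is tacitly added to every family. Our results hold whether the maximization is over imputations or over preimputations.

**Theorem 2.2.** (Granot, Granot and Zhu [1998, Corollary 2.8]) *Suppose that the core is nonempty and is described by $x(N)=c(N)$ and the inequalities of $\mathscr T$. Suppose also that the incidence vector of each $S\notin\mathscr T$ is spanned by those of a nonempty subfamily $\mathscr T_S\subseteq\mathscr T$ such that $e(S,x)\ge e(R,x)$ for all $R\in\mathscr T_S$ and all $x$ in the core. Then $\mathscr T$ is a c-set.*

**Notation 2.3.** Let $T$ be a spanning tree on $V$, rooted at $0$, and let $\mathscr G(T)$ be the class of games in which $T$ is a MCST. For $u\in N$, let $p_u$ be the cost of the edge from $u$ to its parent, and let $T_u$ consist of $u$ and its descendants. A *branch* is a set $T_u$ with $u$ a child of $0$. A *leaf* is a player without children.

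A *subtree* is a nonempty set $Q\subseteq N$ that is connected in $T$. Its *top* $t(Q)$ is its node nearest to $0$. Its set $H(Q)$ of *hanging nodes* consists of the nodes outside $Q$ whose parent is in $Q$. We put
$$\mathscr L(T)=\{N\setminus Q: Q\ne N\text{ is a subtree}\}.$$
The *slack* of $A\subseteq N$ is $s(A,x)=e(N\setminus A,x)$. The symbol $[P]$ equals $1$ if the statement $P$ holds, and $0$ otherwise.

The next lemma is essentially due to Granot and Huberman [1984].

**Lemma 2.4.** *Let $T$ be a MCST, and let $A,B\subseteq N$ be disjoint sets that no edge of $T$ joins. Then $s(A\cup B,x)\ge s(A,x)+s(B,x)$ for every preimputation $x$.*

*Proof.* Let $k_\tau(X)$ be the number of components of the graph on $X$ formed by the edges of cost at most $\tau$. Kruskal's algorithm gives
$$c(S)=\int_0^\infty\big(k_\tau(S\cup\{0\})-1\big)\,d\tau. \tag{1}$$
Each edge of $T$ lies within $V\setminus A$ or within $V\setminus B$, and the edges of $T$ of cost at most $\tau$ span the threshold graph on $V$. Submodularity of the graphic rank function therefore yields
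$$k_\tau(V\setminus A)+k_\tau(V\setminus B)\le k_\tau(V)+k_\tau(V\setminus(A\cup B)).$$
Now apply (1) and the identity $s(A,x)=c(N\setminus A)-c(N)+x(A)$. ■

Call a set *rigid* if it is a subtree of every MCST.

**Corollary 2.5.** *Every family containing the complements of all rigid sets other than $N$ is a c-set. In particular, every family containing $\mathscr L(T)$ is a c-set for all games in $\mathscr G(T)$.*

*Proof.* Let $S$ be proper. Repeated use of Lemma 2.4, with varying trees, partitions $N\setminus S$ into rigid sets $Q_j$ such that $e(S,x)\ge\sum_j s(Q_j,x)$ for all preimputations $x$. Hence the family describes the core. Theorem 2.2 applies, with $\mathscr T_S$ consisting of $N$ and the sets $N\setminus Q_j$, and with $\mathscr T_\emptyset=\{N\}$. ■

For a game in $\mathscr G(T)$ we use the coordinates $z_u=x(T_u)-p(T_u)$, and we write $s(Q,z)$ for $s(Q,x)$. The inverse transformation is
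$$x_u=p_u+z_u-\sum_{v\text{ child of }u}z_v. \tag{2}$$

The edges of $T$ within any set $S\cup\{0\}$ extend to a cheapest tree on that set. To see this, run Kruskal's algorithm with ties broken in favor of $T$.

If $Q$ is a subtree, the components of $T-Q$ are $V\setminus T_{t(Q)}$ and the sets $T_h$, $h\in H(Q)$. Let $m(Q)$ be the least cost of reconnecting them without using $Q$. This takes $|H(Q)|$ edges, none of them in $T$. Put $g(Q)=m(Q)-p(H(Q))$. Then $c(N\setminus Q)=c(N)-p(Q)+g(Q)$, so every preimputation satisfies
$$s(Q,z)=g(Q)+z_{t(Q)}-z(H(Q)). \tag{3}$$

Let $z^*$ denote the nucleolus in these coordinates. By (3), its coordinates at the tops of the branches are the slacks of the branches. They are nonnegative and sum to zero, so they all vanish.

**Definition 2.6.** *Let $F\subsetneq N$ contain the tops of all branches. A subtree is **open** if its top or one of its hanging nodes is outside $F$. A **cascade** is a family obtained by starting with one open subtree whose top is in $F$, and adding, for every hanging node $h\notin F$ of a member, exactly one subtree with top $h$.*

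Cascades exist, because some node outside $F$ has its parent in $F$. A cascade $\mathscr K$ consists of disjoint open subtrees, and $2\le|\mathscr K|\le n$. When (3) is summed over $\mathscr K$, all coordinates outside $F$ cancel.

**Lemma 2.7.** *Let $z$ agree with $z^*$ on $F$. Suppose that at $z$ all open subtrees have slack at least $r$, and all members of a cascade $\mathscr K$ have slack $r$. Then the same is true at $z^*$, and $z$ agrees with $z^*$ at the tops of all members of $\mathscr K$.*

*Proof.* Subtrees that are not open have the same slack at $z$ and at $z^*$. If an open subtree had slack below $r$ at $z^*$, then $z$ would be lexicographically better on $\mathscr L(T)$, contrary to Corollary 2.5. The total slack of $\mathscr K$ is $r|\mathscr K|$ at both points, so each member has slack $r$ at $z^*$. Equation (3) now determines the coordinates of the tops, from the lowest member upward. ■

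## 3. The smallest characterization set of a tree

In this section the supplier has a single neighbor $b$ in $T$.

**Theorem 3.1.** *If $T$ has one branch, then a family is a c-set for every game in $\mathscr G(T)$ if and only if it contains $\mathscr L(T)$.*

**Remark 3.2.** *It would not suffice to show that no member of $\mathscr L(T)$ can be deleted from $2^N$, because a superset of a c-set need not be a c-set. Take three players, with cost $3$ on the supplier's edges and cost $0$ elsewhere. The singletons form a c-set, but they no longer do once $\{1,2\}$ is added. We must therefore also exclude families that produce the nucleolus by coincidence.*

The proof uses three lemmas. Among the proper coalitions of a family, call those with the least excess at $\nu$ its *lowest members*.

**Lemma 3.3.** *Suppose that all proper coalitions have positive excess at $\nu$, and let $\mathscr T$ be a c-set. Then every player is absent from some lowest member of $\mathscr T$.*

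*Proof.* All preimputations near $\nu$ are imputations. Since $\nu$ is the unique maximizer, $\mathscr T$ contains a proper coalition. Suppose that $i$ belongs to all lowest members. Decrease $\nu_i$ by $(n-1)\varepsilon$ and increase every other payment by $\varepsilon$. For small $\varepsilon>0$, this raises the least excess of the proper members of $\mathscr T$, a contradiction. ■

**Lemma 3.4.** *Let $\mathscr T$ be a c-set for every game in $\mathscr G(T)$, and let $\mathscr P$ be a partition of $N$ into at least two subtrees. If $\mathscr T$ contains the complement of one part, then it contains the complements of all parts.*

*Proof.* Let $B$ be the set of tops of the parts, and let $\rho=1/|B|$. Put $p_u=1$ for $u\in B\setminus\{b\}$ and $p_u=0$ otherwise. An edge outside $T$ costs $2$ if it meets the supplier, and $1$ otherwise. This game is in $\mathscr G(T)$.

For a subtree $Q\ne N$ with top $t$ and hanging set $H$, we have $m(Q)=|H|+[t=b]$. Define
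$$z_b=0,\qquad z_u=\rho|B\cap T_u|+\tfrac23[u\notin B]\quad(u\ne b).$$
By (3),
$$s(Q,z)=\rho|B\cap Q|+\tfrac23[t\notin B]+\tfrac13|H\setminus B|.$$
Since $\rho\le\frac12$, this equals $\rho$ for $Q\in\mathscr P$ and exceeds $\rho$ otherwise. By Lemma 2.4, proper coalitions outside $\mathscr L(T)$ have excess at least $2\rho$.

Hence all proper coalitions have excess at least $\rho$ at $\nu$. The slacks of the parts sum to $1$ at every preimputation, so each equals $\rho$ at $\nu$. No further coalition has excess $\rho$ at $\nu$, since otherwise $z$ would be lexicographically better.

The lowest members of $\mathscr T$ are thus complements of parts. By Lemma 3.3, every part occurs. ■

**Lemma 3.5.** *Let $\mathscr T$ be a c-set for every game in $\mathscr G(T)$, and let $w$ be a leaf. Then $N\setminus\{w\}\in\mathscr T$.*

*Proof.* Let $D=N\setminus\{w\}$ and $D'=D\setminus\{b\}$. Choose $\rho\in(0,\frac14)$ and $\alpha_u\in(\frac14,\frac12)$ for $u\in D'$, and put $\alpha_b=\alpha_w=\rho$. Define
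$$p_b=0,\qquad p_w=1,\qquad p_u=1+\rho-2\alpha_u\quad(u\in D').$$
Edges from $w$ to other players cost $1$, and $c_{0w}=1+2\rho$. The remaining edges outside $T$ are called *heavy* and have costs in $(2,3)$. We choose these numbers so that $1$, $\rho$, the $\alpha_u$ for $u\in D'$, and the heavy costs are linearly independent over the rationals. The game is in $\mathscr G(T)$.

We first show that its nucleolus is
$$z_b=0,\qquad z_w=\rho,\qquad z_u=\alpha_u+\rho[w\in T_u]\quad(u\in D').$$
Let $Q\ne N$ be a subtree with top $t$ and hanging set $H$. Then $m(Q)\ge|H|+2\rho[t=b]$. Equality holds if $w\notin Q$, since all components can then be joined through $w$. Thus (3) gives $s(\{w\},z)=\rho$ and, for $Q\ne\{w\}$,
$$s(Q,z)\ge\alpha_t+\sum_{h\in H}(\alpha_h-\rho)+\rho[w\in Q],\quad\text{with equality if }w\notin Q. \tag{4}$$
In particular, $s(Q,z)\ge\alpha_u$ for every $u\in H\cup\{t\}$.

Apply Lemma 2.7 with $F=\{b\}$, $r=\rho$ and the cascade $\{D,\{w\}\}$, and add $w$ to $F$. Then take the nodes $u\in D'$ in increasing order of $\alpha_u$. For each, apply the lemma with $r=\alpha_u$ and the cascade $\{D\setminus T_u,\ T_u\setminus\{w\}\}$, and add $u$ to $F$. This proves $z=z^*$. By (4) and Lemma 2.4, all proper coalitions have positive excess at $\nu$.

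Next, for each proper coalition $S$, fix a cheapest tree that contains the edges of $T$ within $S\cup\{0\}$. Let $\mu(S)$ be the cost of its other edges. Let $I$ be the set of members of $S$ whose parent is outside $S\cup\{0\}$, and let $O$ be the set of nonmembers whose parent is in $S$. By (2),
$$e(S,\nu)=\mu(S)-\sum_{u\in I}(p_u+z_u)+\sum_{u\in O}z_u.$$
In this expression, a heavy cost occurs exactly when its edge is used. The coefficient of $\alpha_u$, $u\in D'$, is $1$ if $S$ separates $u$ from its parent, and $0$ otherwise.

By linear independence, all lowest members of $\mathscr T$ use the same heavy edges and cut the same edges of $T$ within $D$. A common heavy edge would give them a common player. By Lemma 3.3, they therefore use no heavy edge.

Lemma 3.3 also provides lowest members $S\not\ni w$ and $S'\not\ni b$. The tree of $S$ uses only edges of $T$, so $S$ is a subtree with top $b$. The tree of $S'$ must use the edge $0w$, so $w\in S'$. The two coalitions cut the same edges in the connected set $D$ and differ at $b$. It follows that $S'=N\setminus S$.

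Let $J=H(S)\setminus\{w\}$. Exactly one set $T_h$, $h\in H(S)$, contains $w$. Using (4) for the second formula, we obtain
$$e(S,\nu)=z(H(S))=\rho+\sum_{h\in J}\alpha_h,\qquad e(S',\nu)=s(S,z)=\rho+\sum_{h\in J}(\alpha_h-\rho).$$
These excesses are equal, so $J=\emptyset$ and $S=N\setminus\{w\}$. ■

*Proof of Theorem 3.1.* Sufficiency is Corollary 2.5. For necessity, Lemma 3.5 gives the complement of one singleton. Lemma 3.4, applied to the partition into singletons, gives the complements of all singletons. Applied to the partition consisting of a subtree $Q\ne N$ and the remaining singletons, it gives $N\setminus Q$. ■

## 4. Computing the nucleolus without listing a characterization set

**Theorem 4.1.** *Given a MCST game with rational costs and a MCST $T$, the nucleolus can be computed with $O(3^{\lambda(T)}n^5)$ arithmetic operations on numbers of polynomial size. In particular, it can be computed in strongly polynomial time when $\lambda(T)=O(\log n)$.*

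Write $\lambda=\lambda(T)$. The key observation is that a set of nodes can hang together from a subtree exactly when the sets of leaves below them are disjoint. We can therefore choose the subtree and its reconnecting edges simultaneously, recording only which leaves have been used. The recursion is of the type introduced by Dreyfus and Wagner [1971] for Steiner trees.

**Lemma 4.2.** *Let $t\in N$, let $\emptyset\ne U\subseteq T_t\setminus\{t\}$, and let numbers $y_h$, $h\in T_t\setminus\{t\}$, be given. Among the subtrees $Q$ with top $t$ and $H(Q)\cap U\neq\emptyset$, one minimizing $g(Q)-y(H(Q))$ can be found with $O(3^\lambda n^2)$ operations.*

*Proof.* Let $\Lambda_h$ be the set of leaves in $T_h$. The possible sets $H(Q)$ are precisely the subsets of $T_t\setminus\{t\}$ whose sets $\Lambda_h$ are pairwise disjoint.

Add a symbol $*$, with $T_*=V\setminus T_t$ and $\Lambda_*=\{*\}$. Let $W=(T_t\setminus\{t\})\cup\{*\}$, with node weights $a_h=p_h+y_h$ and $a_*=0$. If $\Lambda_u\cap\Lambda_v=\emptyset$, let $d(u,v)$ be the least cost of an edge between $T_u$ and $T_v$. All these numbers can be computed with $O(n^2)$ operations, working upward from the leaves.

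For $u\in W$ and $\Lambda_u\subseteq Y\subseteq\Lambda_t\cup\{*\}$, consider the trees on subsets of $W$ that contain $u$ and whose sets $\Lambda_v$ partition $Y$. Let $f(u,Y)$ be the minimum, over these trees, of the $d$-length minus the total node weight. The required optimum is the least $f(u,Y)$ with $u\in U$ and $*\in Y$.

We have $f(u,\Lambda_u)=-a_u$. For larger $Y$,
$$f(u,Y)=\min_{\emptyset\ne Z\subseteq Y\setminus\Lambda_u}\Big\{f(u,Y\setminus Z)+\min_{v:\,\Lambda_v\subseteq Z}\big(d(u,v)+f(v,Z)\big)\Big\}.$$
Indeed, deleting an edge $uv$ splits an admissible tree into two such trees. Conversely, two such trees have disjoint node sets and can be joined by $uv$.

The inner minimum depends only on $(u,Z)$, and tabulating it takes $O(2^\lambda n^2)$ operations. The outer minima take $O(3^\lambda n)$ operations. A minimizer is recovered by backtracking. ■

The algorithm fixes the coordinates of $z^*$ one cascade at a time. Related schemes for explicitly listed families appear in Solymosi, Aarts and Driessen [1998] and in Kuipers et al. [2000]. The update of $r$ is the method of Dinkelbach [1967].

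**Algorithm 4.3.**

**Input:** *The edge costs and a MCST $T$.*

**Output:** *The nucleolus.*

**Step 0.** *Let $F$ be the set of tops of the branches, and set $z=0$ on $F$.*

**Step 1.** *While $F\ne N$, set $r=0$ and carry out the following round.*

- *(a) For each $u\notin F$, from the leaves upward, find a subtree $Q_u$ with top $u$ that minimizes $g(Q)-z(H(Q))$. Choose $z_u$ so that $s(Q_u,z)=r$.*
- *(b) Among the open subtrees with top in $F$, find one of least slack, $Q_0$. Let $\mathscr K$ be the cascade that starts with $Q_0$ and continues with the subtrees $Q_u$.*
- *(c) If $s(Q_0,z)\ne r$, replace $r$ by the average slack of $\mathscr K$ and return to (a). Otherwise add the tops of the members of $\mathscr K$ to $F$ and end the round.*

**Step 2.** *Return the vector $x$ given by (2).*

*Proof of Theorem 4.1.* When a round ends, all open subtrees have slack at least $r$, and all members of $\mathscr K$ have slack $r$. By Lemma 2.7 and induction, $z=z^*$ on $F$ throughout. Each round enlarges $F$, so there are fewer than $n$ rounds.

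Within a round, the total slack $\sigma(\mathscr K)$ of any cascade is a constant. After (a), every subtree with top outside $F$ has slack at least $r$, with equality for the $Q_u$. Hence the cascade found in (b) attains
$$\varphi(r)=\min_{\mathscr K}\big(\sigma(\mathscr K)-r|\mathscr K|\big)=s(Q_0,z)-r.$$
The round ends when $\varphi(r)=0$, that is, when $r$ is the least average slack of a cascade.

After the first update we always have $\varphi(r)\le0$. Suppose that two consecutive values $r,r'$, with cascades $\mathscr K,\mathscr K'$, both have $\varphi<0$. Then $r'<r$, and
$$\sigma(\mathscr K')-r'|\mathscr K'|<0=\sigma(\mathscr K)-r'|\mathscr K|,\qquad \sigma(\mathscr K')-r|\mathscr K'|\ge\sigma(\mathscr K)-r|\mathscr K|.$$
Subtraction gives $|\mathscr K'|<|\mathscr K|$. A round therefore has at most $n+1$ passes.

Each pass uses Lemma 4.2 at most $n$ times. In (a), take $U=T_u\setminus\{u\}$ and compare the result with $Q=T_u$. In (b), take $U=T_t\setminus F$ for each $t\in F$. Empty sets $U$ are skipped. The total is $O(3^\lambda n^5)$ operations.

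To bound the size of the numbers, suppose the costs are scaled to be integers. A round multiplies the common denominator of the fixed coordinates by at most $n$, and $0\le z_u^*\le c(T_u)$. Each value of $r$ is a signed sum of $O(n)$ costs and fixed coordinates, divided by an integer at most $n$. All other numbers are signed sums of polynomially many costs, fixed coordinates and copies of $r$. ■

When costs are tied, different optimal trees may have very different numbers of leaves. Finding one with the fewest leaves includes the Hamiltonian path problem. This search can be avoided.

**Theorem 4.4.** *Let $\ell$ be the least number of leaves of a MCST for the costs $c$. In polynomial time one can find costs $c'$ whose game has the same nucleolus, together with a MCST for $c'$ having at most $\ell$ leaves. Consequently, the nucleolus can be computed from the costs alone with $O(3^\ell n^5)$ operations.*

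*Proof.* For each cost value $\tau$, contract the components of the graph of edges cheaper than $\tau$, and keep the edges of cost $\tau$ between different components. Consider the blocks of the resulting multigraphs, bridges included. The contracted components in a block are its *cells*, and the ends in $V$ of its edges are its *terminals*. By Kruskal's algorithm, the MCSTs are exactly the unions of one spanning tree of each block. Each cell is connected in every MCST.

Define $c'$ as follows. For each block of cost $\tau$, give cost $\tau$ to every edge joining two of its terminals in different cells. The ends of such an edge first become connected at threshold $\tau$. So the definition is consistent, no cost increases, and the threshold graphs on $V$ keep their components. The blocks keep their cells and terminals. Every MCST for $c$ is a MCST for $c'$, and $c'(N)=c(N)$.

We claim that $c'(N\setminus Q)=c(N\setminus Q)$ whenever $Q$ is rigid for $c$. Let $ij$ be an edge with $i,j\notin Q$ whose cost was lowered to $\tau$, and consider the corresponding block for $c$.

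Suppose that $Q$ meets two cells of this block. Every edge of a block lies on a simple path between any two prescribed distinct cells, and that path extends to a MCST. Since $Q$ is connected in this MCST, it contains both ends of the edge. Thus $Q$ contains all terminals, contrary to $i\notin Q$.

So $Q$ meets at most one cell. A block remains connected when one cell is deleted. Hence the union of the cells that miss $Q$ is connected by edges of $c$-cost at most $\tau$. Each of $i$ and $j$ lies in this union or is joined to it by an edge of the block. It follows that the threshold graphs on $V\setminus Q$ have the same components for $c$ and for $c'$, and (1) proves the claim.

Every set rigid for $c'$ is rigid for $c$. By Corollary 2.5, the complements of the sets rigid for $c$ form a c-set for both games. The games agree on this family, so their nucleoli coincide.

It remains to minimize the number of leaves for $c'$. Give a block with $k+1$ cells $2k$ tokens. For each cell, one token must be placed on a terminal of the block in that cell. The other $k-1$ tokens may be placed on any terminals of the block.

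Every sequence of $k+1$ positive integers with sum $2k$ is the degree sequence of a tree. Under $c'$, all edges between terminals in different cells belong to the block. The placements of all tokens therefore give exactly the degree vectors $(d_i)$ of the MCSTs for $c'$, and a tree is easily constructed from a placement. Its number of leaves is
$$2n-\sum_{i\in N}\min(2,d_i).$$
To minimize this number, take a maximum bipartite matching between the $2n$ tokens and two copies of each player, and place the unmatched tokens in any permitted way. The minimum is at most $\ell$. The construction takes $O(n^4)$ operations, and Theorem 4.1 completes the proof. ■

## 5. A lower bound for every tree

We now show that many leaves in one branch make the nucleolus hard, whatever the rest of the tree looks like. Encoding a covering problem in a MCST game is an idea of Faigle, Kern and Kuipers [1998]. Here the encoding has to fit an arbitrary prescribed tree.

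**Theorem 5.1.** *Let $T$ be any tree, let $\lambda=\lambda(T)$, and let $K=2\lambda+7$. Let $(A,E)$ be a graph with $|A|+|E|<\lambda$, and let $1\le k\le|E|$. In polynomial time one can construct a game with integer costs at most $2K$ and unique MCST $T$, and a player $w$, such that $\nu_w\le K+2$ if and only if $(A,E)$ has a vertex cover of size at most $k$.*

*Proof.* In a branch with $\lambda$ leaves, identify distinct leaves with the elements of $A\cup E\cup\{w\}$. Call these leaves *active*. Put $p_u=K-4$ for $u\in A$, put $p_u=K-1$ for $u\in E\cup\{w\}$, and put $p_u=0$ otherwise.

Let $M=2|E|+5-k$, so that $0<M<K$. The edges outside $T$ have the following costs:

- $K$ between $w$ and each $a\in A$, and between each $e\in E$ and its two ends;
- $K+M$ between $0$ and $w$;
- $2K$ in all other cases.

Every edge of $T$ is cheaper than every other edge, so $T$ is the unique MCST.

Let $F$ be the set of tops of the branches. A cascade is then a partition of one branch into at least two subtrees. For each member $Q$, orient an optimal reconnecting tree toward the supplier's component. This assigns one edge $f_h\notin T$ to each hanging node $h$. Summing over the hanging nodes of all members,
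$$\Delta(\mathscr K):=\sigma(\mathscr K)-3|\mathscr K|=-3+\sum_h\big(c_{f_h}-p_h-3\big).$$

Each summand is at least $-2$, and it can be negative only if $h$ is active. If some $h$ is inactive, or some $f_h$ costs $2K$, then that summand is at least $K-3$. In this case $\Delta\ge K-6-2\lambda>0$.

Otherwise $\mathscr K$ consists of its first subtree and some active singletons, and the reconnecting tree uses the edge $0w$. The singletons form a set $\{w\}\cup A'\cup E'$, where $A'\subseteq A$ and every member of $E'\subseteq E$ has an end in $A'$. Hence
$$\Delta=M-5+|A'|-2|E'|=|A'|+2|E\setminus E'|-k.$$
If this is at most $0$, then $A'$ together with one end of each edge in $E\setminus E'$ is a vertex cover of size at most $k$. Conversely, such a cover, taken as $A'$ with $E'=E$, gives a cascade with $\Delta\le0$.

Let $r$ be the least average slack of a cascade. We have shown that $r\le3$ exactly when the cover exists, and that every minimizing cascade then contains $\{w\}$. By the first round of Algorithm 4.3 and Lemma 2.7,
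$$\nu_w-(K-1)=s(\{w\},\nu)\ge r,$$
with equality if $r\le 3$. ■

The *exponential time hypothesis* (ETH) asserts that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$. By *nonuniform ETH* we mean that, for some $\delta>0$, it requires Boolean circuits of size $2^{\delta m}$ for all sufficiently large $m$. By the sparsification lemma of Impagliazzo, Paturi and Zane [2001] and the standard reduction, each hypothesis implies the corresponding statement for vertex cover in graphs with $|A|+|E|<m$, with a different $\delta$.

**Corollary 5.2.** *Let $\mathscr C$ be a class of trees. Consider the problem of computing $\nu$, given $T\in\mathscr C$ and a game in $\mathscr G(T)$.*

(1) *Under ETH, this problem has no polynomial algorithm if, for every $m$, a tree in $\mathscr C$ with $\lambda(T)\ge m$ can be constructed in time $2^{o(m)}$.*

(2) *Under nonuniform ETH, there is $\delta>0$ such that, for every tree $T$ with $\lambda(T)$ sufficiently large, deciding whether a given player pays at most a given amount at $\nu$ requires circuits of size $2^{\delta\lambda(T)}$. This holds even for integer costs of magnitude $O(\lambda(T))$.*

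(3) *Under nonuniform ETH, the problem has a polynomial algorithm if and only if $\lambda(T)=O(\log n)$ on $\mathscr C$.*

*Proof.* In (1), a polynomial algorithm and Theorem 5.1 would solve vertex cover in time $2^{o(m)}$.

For (2), fix $T$ and $w$. Only $O(\lambda^2)$ of the costs in Theorem 5.1 depend on the vertex cover instance, and a circuit of size $\lambda^{O(1)}$ computes them. A circuit for the payment problem thus gives a circuit for vertex cover with $\lambda^{O(1)}$ additional gates.

In (3), sufficiency is Theorem 4.1. Conversely, a polynomial algorithm gives circuits of size $n^{O(1)}$ for each $T\in\mathscr C$, and (2) forces $\lambda(T)=O(\log n)$. ■

## 6. Examples

### 6.1. Chains

If $T$ is a chain starting at the supplier, then $\mathscr L(T)$ has $n(n+1)/2-1$ members. Granot, Granot and Zhu [1998] deduced that the nucleolus is computable in strongly polynomial time. By Theorem 3.1, none of these coalitions can be omitted from a c-set for the class, even in exchange for others. By Theorem 4.4, the nucleolus remains computable in strongly polynomial time when an optimal chain exists but is not supplied.

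### 6.2. Spiders and brooms

Let $n=k2^k+1$. The *spider* consists of one player adjacent to the supplier, with $k$ paths of $2^k$ players each attached to it. The *broom* consists of a chain of $n-k^2$ players starting at the supplier, with $k^2$ leaves attached to its last player.

The spider has $(2^k+1)^k+O(n^2)$ subtrees, and the broom has $(n-k^2)2^{k^2}+O(n^2)$. By Theorem 3.1, the smallest common c-set has size
$$2^{k^2+O(k)}=n^{(1+o(1))\log_2n}$$
in both cases. For spiders, Theorem 4.1 computes the nucleolus with $O(n^{6.6})$ operations. For brooms, Corollary 5.2(1) excludes a polynomial algorithm under ETH. Thus two classes with the same numbers of players, and with smallest c-sets of the same size up to a polynomial factor, have different complexity unless ETH fails.
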